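\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Absorbing Sets in Markovian Persuasion]
{Absorbing Sets in Markovian Persuasion:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Markovian persuasion a sender watches a finite, irreducible and aperiodic
Markov chain and commits to a policy of informing a receiver about it. Lehrer
and Shaiderman proved that the value of a patient sender tends to the static
value at the stationary distribution exactly when the beliefs at which his
payoff touches a supporting hyperplane contain an absorbing set. We give a
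short proof of this theorem, valid for every bounded upper semicontinuous
payoff function. It uses no dynamic programming, no finite-horizon games and
no optimal strategies, and it does not presuppose that the values converge.
A separate short argument recovers their convergence and gives a formula for
the limit.
\end{abstract}

\maketitle

\section{Introduction}

A sender who can commit to a way of disclosing information chooses, in effect,
a distribution over the beliefs of the receiver. If they meet once, the only
constraint is that these beliefs average to the prior. The sender's value is
then $\Cav u$, the concavification of the function $u$ that gives his payoff
at each belief (Aumann and Maschler \cite{AM}, Kamenica and Gentzkow
\cite{KG}). If they meet repeatedly while the state moves according to a
Markov matrix $M$, the periods are linked: a posterior $q$ today becomes the
prior $qM$ tomorrow.

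Suppose that $M$ is irreducible and aperiodic, with stationary distribution
$\pi_M$. In the long run the sender cannot earn more than $(\Cav u)(\pi_M)$.
The main theorem of Lehrer and Shaiderman \cite{LS} determines when he earns
that much. Take a hyperplane supporting $\Cav u$ at $\pi_M$, and consider the
contact set, which consists of the beliefs where $u$ touches this hyperplane.
The bound is reached if and only if the contact set has an $M$-absorbing
subset, that is, a non-empty subset that $M$ maps into its own convex hull.

In this paper we give a short proof of that theorem. Up to a vanishing error,
the sender's shortfall is the average gap between the hyperplane and $u$ along
the play. If the shortfall tends to zero, a limit distribution of the
posteriors lives on the contact set. Its support is the absorbing set we are
after. To see this, apply Jensen's inequality to a single convex function: the
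distance to the convex hull of that support. Conversely, if an absorbing set
is given, then a stretch of silence and one binary signal put the belief in
its convex hull with high probability, whatever the prior.

The closest work is \cite{LS} itself.\footnote{Our description of that proof
refers to the arXiv version of November 2021.} The proof there first shows
that the discounted values converge to a constant. This takes a Bellman
equation, concavity, continuity and subadditivity properties of the
finite-horizon values, a block strategy, and Tauberian arguments. The
absorbing set is then read off an exactly optimal strategy. Shaiderman
\cite{Sh} later proved that the value at $\pi_M$ is non-increasing in the
discount factor. His theorem can replace the finite-horizon games in the proof
of necessity, but it needs a proof of its own, and an optimal strategy is
still required. Our proof of the main theorem omits all of these steps and
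uses instead one weakly convergent subsequence. We keep three elementary ideas
from \cite{LS}: computing payoffs on the hyperplane, staying in an absorbing
set by repeated splitting, and extracting a countable absorbing subset.

More broadly, limits of occupation measures are a standard tool in Markov
decision processes (see Borkar \cite{Bo}), and Renault and Venel \cite{RV}
describe long-run values by invariant measures. The stationarity condition
that we use, which compares a distribution of beliefs with its shift in the
order of Blackwell \cite{Bl}, is the one used by P\k{e}ski and Toikka
\cite{PT} for zero-sum games with a Markov state. Our contribution is the
passage from this condition to absorbing sets, and the short proof that
results. For optimal policies in particular Markovian persuasion problems, see
Ely \cite{El}, Renault, Solan and Vieille \cite{RSV}, and Ashkenazi-Golan et
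al.\ \cite{AHNS}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states
the main theorem. Section \ref{sec:additional} recovers the convergence
theorem of \cite{LS}, with a formula for the limit; the main theorem does not
depend on it. Section \ref{sec:proofs} contains the proofs.

\section{The Model}\label{sec:model}

The model is that of \cite{LS}. The states $(X_n)_{n\ge1}$ form a Markov chain
on $K=\{1,\dots,k\}$ with initial law $p\in\Delta(K)$ and an irreducible,
aperiodic transition matrix $M$. We take $k\ge2$, since the case $k=1$ is
trivial. Beliefs are row vectors. The stationary distribution $\pi_M$ has
positive coordinates, and
\begin{equation}\label{eq:mix}
pM^n\to\pi_M\quad\text{uniformly in }p\in\Delta(K)
\end{equation}
(see \cite[Theorem 4.9]{LP}).

In period $n$ the sender observes $X_n$ and sends a signal $s_n$ from a finite
set $S$ with $|S|\ge k$. A \emph{strategy} $\sigma$ is a sequence of maps
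$\sigma_n:(K\times S)^{n-1}\times K\to\Delta(S)$. Together with $p$ it induces
a law $\mathbb{P}_{p,\sigma}$ on plays, with expectation $\E_{p,\sigma}$. The
receiver knows $\sigma$ and sees only the signals. Her \emph{posterior} $p_n$
is the conditional law of $X_n$ given $s_1,\dots,s_n$.

The receiver's action depends only on $p_n$, and it gives the sender an
expected payoff $u(p_n)$. We assume throughout that $u:\Delta(K)\to\R$ is
bounded and upper semicontinuous. This includes every continuous $u$. For a
discount factor $\lambda\in[0,1)$, the sender's payoff and value are
\[
\gamma_\lambda(p,\sigma)
=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\,\E_{p,\sigma}\,u(p_n),
\qquad
v_\lambda(p)=\sup_\sigma\gamma_\lambda(p,\sigma).
\]

\begin{example}\label{ex:1}
We borrow the running example of \cite{LS}. There are two states, a belief is
identified with the probability $x$ of the first, and
\[
u(x)=x\bigl(2-3|x-0.5|\bigr)+\frac{x(1-x)}{10},
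\qquad
M=\begin{pmatrix}0.1&0.9\\0.6&0.4\end{pmatrix}.
\]
Here $M$ moves $x$ to $0.6-0.5x$, and the stationary belief is $0.4$.
\end{example}

\section{The Main Theorem}\label{sec:main}

\subsection{$M$-absorbing sets and measures}

\begin{definition}[\cite{LS}]
A non-empty set $C\subseteq\Delta(K)$ is \emph{$M$-absorbing} if
$qM\in\conv(C)$ for all $q\in C$.
\end{definition}

By linearity, $M$ then maps $\conv(C)$ into itself. We also need the analogous
notion for distributions of beliefs (compare \cite{PT}).

\begin{definition}
A Borel probability measure $\mu$ on $\Delta(K)$ is \emph{$M$-absorbing} if,
for every continuous convex $h:\Delta(K)\to\R$,
\begin{equation}\label{eq:abs}
\int h(qM)\,d\mu(q)\le\int h(q)\,d\mu(q).
\end{equation}
\end{definition}

Informally, after $M$ has shifted such a distribution, the sender can restore
it by disclosing information. Only the inequality itself will be used.

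\subsection{The characterization}

Let $\Cav u$ be the least concave function on $\Delta(K)$ lying above $u$. For
$z\in\R^k$ put $f_z(q)=(\Cav u)(\pi_M)+\langle z,q-\pi_M\rangle$, and let
\begin{align*}
\Lambda&=\{z\in\R^k: f_z\ge\Cav u\text{ on }\Delta(K)\},\\
A_z&=\{q\in\Delta(K):u(q)=f_z(q)\}.
\end{align*}
The set $\Lambda$ is non-empty, because $\Cav u$ is concave and $\pi_M$ lies
in the relative interior of $\Delta(K)$.

\begin{theorem}[Lehrer and Shaiderman]\label{thm:main}
Let $M$ be irreducible and aperiodic, and let $u$ be bounded and upper
semicontinuous. Then the following are equivalent.
\begin{itemize}
\item[(i)] $\lim_{\lambda\to1^-}v_\lambda(p)=(\Cav u)(\pi_M)$ for every
$p\in\Delta(K)$.
\item[(ii)] For some $z\in\Lambda$, the set $A_z$ has an $M$-absorbing subset.
\item[(iii)] For every $z\in\Lambda$, the set $A_z$ has a
countable\footnote{Finite sets count as countable.} $M$-absorbing subset.
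\end{itemize}
When they hold, the convergence in \textup{(i)} is uniform in $p$.
\end{theorem}

\begin{example}[Example \ref{ex:1}, continued]\label{ex:2}
The function $g(x)=2.05x-u(x)$ equals $2.9x(0.5-x)$ on $[0,0.5]$ and
$3.1x(x-0.5)$ on $[0.5,1]$. Thus the supporting line at $0.4$ is $2.05x$, the
static value is $0.82$, and $A_z=\{0,0.5\}$. These two points move to $0.6$
and $0.35$, so no subset of $A_z$ is $M$-absorbing, and (i) fails.
\end{example}

\section{An Additional Result: The Asymptotic Value}\label{sec:additional}

Lehrer and Shaiderman also show that the values converge to a constant whether
or not the conditions of Theorem \ref{thm:main} hold. Absorbing measures give
a short proof of this too. The resulting formula is the persuasion counterpart
of those in \cite{PT,RV}.

\begin{theorem}\label{thm:value}
Let $M$ be irreducible and aperiodic, and let $u$ be bounded and upper
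semicontinuous. As $\lambda\to1^-$, the functions $v_\lambda$ converge
uniformly to the constant
\[
v_\infty=\max\Bigl\{\int u\,d\mu:\ \mu\text{ is $M$-absorbing}\Bigr\},
\]
and $v_\infty\le(\Cav u)(\pi_M)$.
\end{theorem}

The formula measures what the sender loses when there is no absorbing set in
$A_z$.

\begin{example}[Example \ref{ex:2}, continued]
Let $\mu$ give masses $\frac14,\frac12,\frac14$ to the beliefs $0,\,0.5,\,0.6$.
These move to $0.6,\,0.35,\,0.3$, and splitting the last two between $0$ and
$0.5$ restores $\mu$. Hence $\mu$ is $M$-absorbing, and $\int g\,d\mu=0.0465$.

No $M$-absorbing measure has a smaller loss. Indeed, the convex function
$h(x)=(3.1x+0.465)\max\{x-0.5,0\}$ satisfies
\[
g(x)\ge0.465\,(0.5-x)+h(x)-h(0.6-0.5x),
\]
since the difference between the two sides is $x(0.5975-2.125x)$ on $[0,0.2]$,
is $(0.5-x)(2.9x-0.465)$ on $[0.2,0.5]$, and is zero on $[0.5,1]$. By
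\eqref{eq:abs} for linear functions, every $M$-absorbing measure $\nu$ has
mean $0.4$. Integrating the inequality therefore gives
$\int g\,d\nu\ge0.0465$. We conclude that $v_\infty=0.82-0.0465=0.7735$.
\end{example}

\section{Proofs}\label{sec:proofs}

We first recall how beliefs move. Call the conditional law of $X_n$ given
$s_1,\dots,s_{n-1}$ the \emph{prior of period $n$}. The prior of period $1$ is
$p$. By the Markov property, the prior of period $n+1$ is $p_nM$. Hence, under
every strategy,
\begin{equation}\label{eq:mart}
\E_{p,\sigma}(p_{n+1}\mid s_1,\dots,s_n)=p_nM,
\qquad \E_{p,\sigma}\,p_n=pM^{n-1}.
\end{equation}
Suppose that the current prior is a convex combination $r=\sum_i\alpha_iq_i$
of at most $k$ beliefs. The sender can \emph{split} $r$ accordingly \cite{AM}:
in each state $\ell$ with $r^\ell>0$ he sends the $i$-th signal with
probability $\alpha_iq_i^\ell/r^\ell$. By Bayes' rule, that signal has
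probability $\alpha_i$ and leads to the posterior $q_i$.

We use two textbook facts. The first is Carath\'eodory's theorem
\cite[Section 17]{Ro}: if $C\subseteq\Delta(K)$, then each point of $\conv(C)$
is a convex combination of at most $k$ points of $C$, and so $\conv(C)$ is
compact when $C$ is. The second is weak compactness \cite{Bi}: every sequence
of probability measures on $\Delta(K)$ has a subsequence $(\mu_j)$ that
converges weakly to a probability measure $\mu$, and then
\begin{equation}\label{eq:weak}
\limsup_j\int\varphi\,d\mu_j\le\int\varphi\,d\mu
\end{equation}
for every bounded upper semicontinuous $\varphi$.

Define the \emph{occupation measure} of the posteriors by
\[
\mu_{\lambda,p,\sigma}(B)
=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\,\mathbb{P}_{p,\sigma}(p_n\in B),
\]
so that $\gamma_\lambda(p,\sigma)=\int u\,d\mu_{\lambda,p,\sigma}$.

\begin{lemma}\label{lem}
Let $\mu$ be a weak limit of occupation measures whose discount factors tend
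to $1$. Then $\mu$ is an $M$-absorbing measure, and its support is an
$M$-absorbing set.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $h$ be continuous and convex. Adding a constant, assume that $h\ge0$. By
\eqref{eq:mart} and Jensen's inequality,
$\E_{p,\sigma}h(p_nM)\le\E_{p,\sigma}h(p_{n+1})$. Multiply by
$(1-\lambda)\lambda^n$ and sum over $n\ge1$ to get
\[
\lambda\int h(qM)\,d\mu_{\lambda,p,\sigma}(q)
\le\int h(q)\,d\mu_{\lambda,p,\sigma}(q).
\]
In the limit this is \eqref{eq:abs}.

Now let $C$ be the support of $\mu$, and let $h$ be the distance to the
compact convex set $\conv(C)$. This function is continuous and convex, and it
vanishes on $C$, so \eqref{eq:abs} gives $\int h(qM)\,d\mu(q)=0$. The
integrand is continuous and non-negative, so it vanishes on $C$. That is,
$qM\in\conv(C)$ for every $q\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $z\in\Lambda$ let $g_z=f_z-u$. This function is bounded, non-negative and
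lower semicontinuous, so its zero set $A_z$ is closed. Since $f_z$ is affine,
\eqref{eq:mart} and \eqref{eq:mix} show that
$\E_{p,\sigma}f_z(p_n)=f_z(pM^{n-1})$ tends to $(\Cav u)(\pi_M)$, uniformly in
$p$ and $\sigma$. Taking discounted averages,
\begin{equation}\label{eq:loss}
\gamma_\lambda(p,\sigma)
=(\Cav u)(\pi_M)-\int g_z\,d\mu_{\lambda,p,\sigma}+o(1)
\end{equation}
as $\lambda\to1^-$, again uniformly in $p$ and $\sigma$.

\medskip\noindent
(i) $\Rightarrow$ (iii). Fix $z\in\Lambda$ and any $p$. Choose $\lambda_j\to1$
and strategies $\sigma_j$ with
$\gamma_{\lambda_j}(p,\sigma_j)\to(\Cav u)(\pi_M)$. Along a subsequence, the
measures $\mu_j=\mu_{\lambda_j,p,\sigma_j}$ converge weakly to some $\mu$. By
\eqref{eq:loss} we have $\int g_z\,d\mu_j\to0$, so \eqref{eq:weak} with
$\varphi=-g_z$ gives $\int g_z\,d\mu=0$. Thus the closed set $A_z$ has full
measure and contains the support $C$ of $\mu$. By Lemma \ref{lem}, $C$ is
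$M$-absorbing.

To get a countable set, choose for each $q\in C$ a finite $F(q)\subseteq C$
with $qM\in\conv(F(q))$. Let $C_0$ consist of one point of $C$, and let
$C_{n+1}=\bigcup_{q\in C_n}F(q)$. Then $\bigcup_nC_n$ is a countable
$M$-absorbing subset of $A_z$.

\medskip\noindent
(iii) $\Rightarrow$ (ii). This holds because $\Lambda\ne\emptyset$.

\medskip\noindent
(ii) $\Rightarrow$ (i). Let $C\subseteq A_z$ be $M$-absorbing, and fix
$q\in C$ and $\varepsilon\in(0,1)$. By \eqref{eq:mix}, the vector
$pM^n-(1-\varepsilon)qM^n$ tends to the positive vector $\varepsilon\pi_M$,
uniformly in $p$. So there is an $N$ such that, for every $p$,
\begin{equation}\label{eq:split}
pM^N=(1-\varepsilon)\,qM^N+\varepsilon r_p
\qquad\text{for some }r_p\in\Delta(K).
\end{equation}
Let $\sigma$ reveal nothing for $N$ periods and make the split
\eqref{eq:split} in period $N+1$. In each later period, let it split the prior
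into at most $k$ points of $C$ if the prior lies in $\conv(C)$, and reveal
nothing otherwise.

With probability at least $1-\varepsilon$ we have $p_{N+1}=qM^N$. Since $M$
maps $\conv(C)$ into itself, on this event every later prior lies in
$\conv(C)$, and every later posterior lies in $C$, where $g_z=0$. Therefore
\[
\int g_z\,d\mu_{\lambda,p,\sigma}
\le\bigl(1-\lambda^{N+1}+\varepsilon\bigr)\sup g_z.
\]
Under any strategy the integral is non-negative. Hence \eqref{eq:loss} gives
$|v_\lambda(p)-(\Cav u)(\pi_M)|\le\varepsilon\sup g_z+o(1)$, uniformly in $p$.
As $\varepsilon$ is arbitrary, (i) holds with uniform convergence.
\end{proof}

The main theorem is now proved. We turn to the additional result.

\begin{proof}[Proof of Theorem \ref{thm:value}]
Adding a constant, assume that $u\ge0$. Choose discount factors tending to
$1$, with priors and strategies, whose payoffs tend to
$\bar v=\limsup_{\lambda\to1^-}\sup_pv_\lambda(p)$. Weak compactness, Lemma
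\ref{lem} and \eqref{eq:weak} yield an $M$-absorbing measure $\mu^*$ with
$\bar v\le\int u\,d\mu^*$. It therefore suffices to show that every
$M$-absorbing measure $\mu$ satisfies
\begin{equation}\label{eq:goal}
\int u\,d\mu\le(\Cav u)(\pi_M)
\quad\text{and}\quad
\int u\,d\mu\le\liminf_{\lambda\to1^-}\,\inf_pv_\lambda(p).
\end{equation}
By \eqref{eq:abs} for linear functions, the mean of $\mu$ is fixed by $M$, so
it is $\pi_M$. Integrating $u\le f_z$, for any $z\in\Lambda$, gives the first
inequality.

For the second, recall that if $\varphi$ is bounded and upper semicontinuous
on $\Delta(K)$, then $(\Cav\varphi)(r)$ is the supremum of
$\sum_i\alpha_i\varphi(q_i)$ over splits of $r$ into $k$ beliefs
\cite[Corollary 17.1.5]{Ro}. By compactness, the supremum is attained and is
upper semicontinuous in $r$. A finite concave function on a simplex is also
lower semicontinuous \cite[Theorem 10.2]{Ro}, so $\Cav\varphi$ is continuous.
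Thus, for fixed $\lambda$, the map
\[
w\longmapsto\Cav\bigl[(1-\lambda)u+\lambda\,w(\,\cdot\,M)\bigr]
\]
sends the non-negative continuous functions to themselves. It is a contraction
in the supremum norm. Its fixed point $w$ is concave and satisfies
\begin{equation}\label{eq:silent}
w(q)\ge(1-\lambda)u(q)+\lambda w(qM)\qquad\text{for all }q\in\Delta(K).
\end{equation}
Let $\sigma$ make, in each period, a split that attains this concavification.
Writing $r_n$ for the prior of period $n$, we have
\[
\E_{p,\sigma}w(r_n)
=(1-\lambda)\E_{p,\sigma}u(p_n)+\lambda\E_{p,\sigma}w(r_{n+1}).
\]
Iterating gives $w(p)=\gamma_\lambda(p,\sigma)\le v_\lambda(p)$.

Integrate \eqref{eq:silent} against $\mu$ and use \eqref{eq:abs} with $h=-w$.
The result is $\int w\,d\mu\ge\int u\,d\mu$, and so $w(\pi_M)\ge\int u\,d\mu$
by Jensen's inequality. Finally, given $\varepsilon\in(0,1)$, choose $N$ as in
\eqref{eq:split} with $q=\pi_M$; it depends on neither $p$ nor $\lambda$.
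Applying \eqref{eq:silent} $N$ times, and then the concavity and
non-negativity of $w$, we obtain
\[
v_\lambda(p)\ge w(p)\ge\lambda^Nw(pM^N)
\ge\lambda^N(1-\varepsilon)\int u\,d\mu .
\]
Letting $\lambda\to1^-$ and then $\varepsilon\to0$ proves the second
inequality in \eqref{eq:goal}.
\end{proof}

\end{document}
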